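# The trade-off between memory, lookups and degree in hashed embedding tables: a threshold tight up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Desai and Shrivastava showed that an $n\times d$ embedding table of spectral norm $\sigma$ can be stored, with error $\epsilon$ per row, in $O(\rho^2d(d+\log n))$ shared parameters, where $\rho=\sigma/\epsilon$. Their recovery map is linear, and even sparse versions of it make about $\rho$ lookups per token. This paper determines how much is saved by multiplying the values that are looked up.

We consider maps that read independently hashed chunks and combine them by a polynomial of degree $p$, common to all tokens. Fix $p\ge2$, let $d$ and the chunk width be polylogarithmic in $n$, and write $R=n/\rho^2$ for the compression ratio. Up to polylogarithmic factors, keeping the memory at $\rho^2$ requires, and is possible with,
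$$t_*=\min\{\rho^{1/p},\ R^{1/(2p^2-2)}\}$$
lookups. With $t$ lookups between $\sqrt{t_*}$ and $t_*$, apart from polylogarithmic margins, the optimal memory is $\rho^2R^{1/(p+1)}/t^{2p-2}$. The lower bounds allow both the weights and the polynomial to be trained on the table, with real values of any size.

## 1 Introduction

A recommendation model keeps a vector for each of its many tokens, and these vectors take up most of its memory. Parameter sharing rebuilds each vector from a few lookups into a small array. Existing methods combine the lookups in three ways: (1) by copying or adding them [2, 3, 4], (2) by multiplying them entrywise [5], and (3) by multiplying them as matrices [6].

Desai and Shrivastava [1] analyze linear recovery. They use a Johnson–Lindenstrauss (JL) sketch to obtain memory logarithmic in $n$, and they ask that recovery be differentiable and cheap. Their memory bound leaves little room for improvement (Proposition 1), but their lookup cost leaves a great deal. The sign matrix they suggest reads a third of the memory for each token. Sparse JL matrices reduce this to about $\rho$ lookups [7], which is essentially optimal for JL matrices [8].

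This paper asks, "How many lookups does optimal compression need if the recovery map may multiply?" We answer it for independently hashed lookups combined by one polynomial, when the degree is fixed and the vectors have polylogarithmic length. For example, take $\rho=n^{1/4}$ and ignore polylogarithmic factors. A sparse sketch makes $n^{1/4}$ lookups. Quadratic recovery needs exactly $n^{1/12}$, and cubic recovery exactly $n^{1/32}$.

Our construction is a sum of products of sums of lookups, in which one product corrects the false positives of another. The main work is to show that no training procedure does better in this model. A trained polynomial can hide very large terms that cancel, so the proof cannot assume bounded weights. We know of no earlier polynomial lower bound on lookups for this problem when $p\ge2$.

## 2 Theory of hashed polynomial embedding tables

### 2.1 The hashed polynomial setup

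Following [1], a parameter shared setup (PSS) consists of a real memory $M$ and a recovery map $\mathcal M(M,i)\in\mathbb R^d$. It is a $(1\pm\epsilon)$ PSS for $E\in\mathbb R^{n\times d}$ if $\|\mathcal M(M,i)-E[i]\|_2\le\epsilon$ for every token $i$. This is equivalent to the inner product condition in [1].

We consider all tables of spectral norm at most $\sigma$. Throughout, $\rho=\sigma/\epsilon\ge1$, $d\rho^2\le n$, $R=n/\rho^2$, and $n$ exceeds an absolute constant.

**Definition (Hashed polynomial map).** The memory is split into disjoint arrays. A *cell* of an array is a list of $Z$ of its entries, possibly multiplied by a common sign. An array has at most twice as many cells as entries, which permits both disjoint rows and overlapping windows.

There are $t$ *reads*. Read $s$ is assigned to an array with cell set $U_s$, and several reads may share an array. The hash values $h_s(i)\in U_s$ are uniform and independent over all $s$ and $i$. Recovery is
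$$\mathcal M(M,i)=g\big(M[h_1(i)],\dots,M[h_t(i)]\big),$$
where $g:\mathbb R^{tZ}\to\mathbb R^d$ is a polynomial of total degree at most $p$.

Such a layout is *valid* if, for each table of spectral norm at most $\sigma$, with probability at least $1/2$ over $h$, some $M$ and $g$ give a $(1\pm\epsilon)$ PSS.

We do not charge for storing $g$ or $h$. Our construction uses a fixed $g$. For maps chosen independently of the table, a standard counting argument identifies the memory to aim for.

**Proposition 1.** *Let $\rho$ exceed an absolute constant. Consider a random recovery map, drawn independently of the table, that is a polynomial of degree at most $p$ in $M$. If it gives a $(1\pm\epsilon)$ PSS for each table with probability at least $1/2$, then $|M|=\Omega(\rho^2d^2/\log(2p))$.*

*Proof.* See Appendix A, where we count sign patterns. ∎

### 2.2 $(1\pm\epsilon)$ PSS via products of lookups

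**Theorem 2.** *Let $2\le p\le n$, let $b\ge1$ be a power of two, and put $K=d\rho^2$. There is a valid layout of degree $p$ with $O(pb\log^3n)$ reads of width $d$ and*
$$|M|=O(pd\log^6n)\cdot K\left(1+\frac{(n/K)^{1/(p+1)}}{b^{2p-2}}+\frac{(n/K)^{1/p}}{b^{4p-4}}\right).$$
*The last term can be omitted if $\sqrt K\le b^{2p}$, and the last two if $\sqrt K\le b^p$. The polynomial $g$ is fixed, and each table is represented with probability at least $1-1/n$.*

*Proof.* See Appendix B. We group entries by magnitude and use one product for each group of small entries, two for each group of medium entries, and a chain of products for the largest. ∎

Treating the columns separately gives reads of width 1, at $d$ times the number of reads.

### 2.3 Lower bounds for trained weights

Put $D=\binom{Z+p}{p}$ and $Q=D\ln n$, and recall that $t_*=\min\{\rho^{1/p},R^{1/(2p^2-2)}\}$.

**Theorem 3.** *Let $p\ge2$. Every valid layout of degree $p$ with $Q^{12}t\le t_*$ has*
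$$|M|>\frac{\rho^2R^{1/(p+1)}}{(Q^{12}t)^{2p-2}}.$$

*Proof.* See Appendices C and D. We show that large rows force false positives, and that the memory cannot cancel all of them. ∎

With very few reads the exponent rises from $1/(p+1)$ to $1/p$.

**Theorem 4.** *Fix $p\ge1$ and $c>0$. If $\rho\le n^{1/2-c}$ and $tZ\log n=\rho^{o(1)}$, then every valid layout of degree $p$ has $|M|\ge\rho^2R^{1/p}n^{-o(1)}$.*

*Proof.* See Appendix E, where the cancellation argument is repeated. ∎

**Corollary 5.** *The following hold for hashed polynomial maps. In (a) and (b), $p\ge2$ is fixed, $d,Z\le(\log n)^{O(1)}$, and all quantities are up to polylogarithmic factors.*

*(a) For memory $\rho^2$, it is necessary and sufficient to make $t_*$ reads.*

*(b) If $\sqrt{t_*}\,(\log n)^C\le t\le t_*/(\log n)^C$ for a sufficiently large constant $C$, the least memory is $\rho^2R^{1/(p+1)}/t^{2p-2}$.*

*(c) Let $Z=1$, $d\le\log n$ and $\rho=n^\kappa$, with $0<\kappa<1/2$ fixed. For each fixed $A\ge10$, the least degree that permits $(\log n)^A$ reads and memory $\rho^2(\log n)^A$ is $\Theta(\sqrt{\log n/\log\log n})$.*

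*Proof.* See Appendix F. ∎

### 2.4 Hashed polynomial maps and existing methods

- **Linear sharing.** With ideal hashing, the hashing trick, HashedNets and ROBE [2, 3, 4] have degree 1. The closest lower bound for freely chosen weights is due to Guruswami, Manohar and Mosheiff [9]. They show that the row space of a sparse random sign matrix approximates the Euclidean ball poorly in $\ell_\infty$. Their proof uses linear duality and singular values.
- **Multiplicative sharing.** The product form of the QR trick [5] and TT-Rec [6] are polynomial maps. They fit our model when their indices are hashed independently.
- **Exact dictionaries.** Storing $k$ of $n$ items exactly, with $p$ bit probes or queries of degree $p$, needs about $k(n/k)^{1/p}$ memory [12, 13]. That bound fails for approximate recovery with unrestricted reads, as the JL sketch shows. Our construction borrows the idea of a Bloom filter [10] and that of correcting one filter with another [11].
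- **General data structures.** Unrestricted decoders can store the large rows using logarithmically many nonadaptive reads [14]. Hence cell-probe bounds such as [15] cannot give Theorem 3. The polynomial query bounds of [16] concern exact linear queries in the group model.

**Table 1.** Costs for fixed $p\ge2$ and polylogarithmic $d$. Polylogarithmic factors are omitted, and $n^{o(1)}$ factors in the last row.

| Recovery | Reads | Memory | Source |
|---|---|---|---|
| Dense JL | $\rho^2$ | $\rho^2$ | [1] |
| Sparse JL | $\rho$ | $\rho^2$ | [1, 7] |
| Hashed, degree $p$ | $t_*$ | $\rho^2$ | Theorems 2, 3 |
| Hashed, degree $p$ | $\sqrt{t_*}\ll t\ll t_*$ | $\rho^2R^{1/(p+1)}/t^{2p-2}$ | Theorems 2, 3 |
| Hashed, degree $p$ | $\rho^{o(1)}$ | $\rho^2R^{1/p}$ | Theorems 2, 4 |

## 3 Road to the exponent $1/(2p^2-2)$

This section gives intuition only. We set $\epsilon=1$, ignore logarithms, and write $m\approx\rho^2$ for the memory. A table can have $k=m/L^2$ rows of height $L$.

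**One product gains a factor $t^p$.** Spread each large row over $t$ cells. Another token that meets one of these cells receives a $1/t$ share. Multiplying $p$ such sums reduces the share to $t^{-p}$. This settles all heights $L\le t^p$.

**Slightly taller rows create false positives.** If $L$ is somewhat larger than $t^p$, some interaction among at most $p$ reads must be large. Since the reads are independent, it is also large on about $k_1=n(k/m)^p$ tokens whose rows are zero.

**Cancelling a false positive costs $t^2$ memory.** A second product can cancel these errors if $t^2k_1\le m$. Substituting $k/m=t^{-2p}$ gives $R\le t^{2p^2-2}$. The lower bound shows that this cost cannot be avoided.

## 4 Conclusion

For independently hashed lookups, multiplication reduces the lookup cost of near-optimal compression by a polynomial factor, and we have determined the exponent. The bounds are asymptotic, and we report no experiments. They do not match for all $t$ between $\rho^{o(1)}$ and $\sqrt{t_*}$. The lower bounds also do not cover structured or learned indices, or a different polynomial for each token.

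## Appendix A. Proof of Proposition 1

We use the sign pattern bound [17, 18]: $N\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta N/P)^P$ sign patterns in $\{-,0,+\}^N$. In particular, the bound $(8e\Delta N)^P$ holds for every $N$.

Let $r=\lfloor c\rho^2d\rfloor\ge d$ for a small constant $c$, and put $N=rd$. Fill $r$ rows with entries $\pm4\epsilon/\sqrt d$ and the others with zeros. A random $r\times d$ sign matrix has norm $O(\sqrt r)$ with probability at least $1/2$. So half of these tables have norm at most $\sigma$, and some fixed map represents at least $2^N/4$ of them.

Row error at most $\epsilon$ permits at most $N/16$ wrong signs. One sign pattern of the output therefore serves at most $2^{N/2}$ tables. If $m=|M|\le N$, we get $(8epN/m)^m\ge2^{N/2-2}$, so $m=\Omega(N/\log(2p))$. ∎

## Appendix B. Proof of Theorem 2

Put $\ell=\lceil20\ln n\rceil$. A *stage* with parameters $a\ge1$ and $N$ has $p$ arrays of $N$ scalars. A token makes $\tau=\lceil2\ell^2a\rceil$ reads in each array, adds them within each array, and multiplies the $p$ sums.

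**Lemma 6.** *Let $v\in\mathbb R^n$ have at most $k$ nonzero entries and $\|v\|_\infty\le H$. Suppose $N\ge\tau^2k$. With probability at least $1-n^{-5}$, the stage can be filled so that $v$ minus its output has entries of size at most $H/(\ell a)^p$, of which at most $2n(\tau^2k/N)^p+\ell$ are nonzero.*

*Proof.* Let $S$ be the support of $v$. Call an array entry *private* if exactly one read from $S$ hits it.

Fix a token and an array. Expose the reads of the other tokens of $S$, and then this token's reads in order. Each hits an entry already used by $S$ with probability at most $\tau k/N\le1/\tau$. So $\ell$ such hits occur with probability at most $1/\ell!$. Assume that this happens for no token and array. Each token of $S$ then has $q\ge\tau-2\ell\ge\tau/2$ private entries in each array.

Give the private entries of token $i$ the value $v_i/q$ in the first array and $1/q$ in the others, using the count $q$ for that array. Set all other entries to zero. The output is exact on $S$, and has size at most $H(2\ell/\tau)^p$ elsewhere.

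Given the reads of $S$, the other tokens hit used entries in all $p$ arrays independently, each with probability at most $(\tau^2k/N)^p$. By the Chernoff bound, the stated count fails with probability at most $e^{-\ell/3}$. ∎

Multiply a column of $E$ by $\sqrt d/\epsilon$ to get a vector $x$ with $\|x\|_2^2\le K$. It suffices to approximate $x$ within 1 in each entry. Ignore entries of size at most $1/2$. For each power of two $1\le H<2\sqrt K$, the entries with $H/2<|x_i|\le H$ form a group of size at most $k=4K/H^2$.

There are at most $\ell/2$ groups. We approximate each within $1/\ell$ and add the outputs. Every stage has fresh hash values, so it may be applied to the residual of an earlier stage. Note that $\tau\le3\ell^2a$.

**Groups with $H\le b^p$.** Use one stage with $a=H^{1/p}$. Size $N=O(\ell^4K)$ suffices.

**Groups with $b^p<H\le b^{2p}$.** These occur only if $\sqrt K>b^p$. First use $a=H^{1/p}/b\le b$, for which $\tau^2k\le36\ell^4K/b^{2p}$. The residual has height at most $b^p$ and support of size at most
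$$k_1=2n\left(\frac{36\ell^4K}{b^{2p}N}\right)^p+\ell.$$
Apply a second stage with $a=b$ to it. This needs $N\ge9\ell^4b^2k_1$. Since $b^2\le K$, both stages work with
$$N=O\big(\ell^5K+\ell^4(nK^p)^{1/(p+1)}/b^{2p-2}\big).$$

**Groups with $H>b^{2p}$.** These occur only if $\sqrt K>b^{2p}$, and we treat them together. They contain at most $k=2\ell K/b^{4p}$ entries, and $k\ge2\ell$. Take $a=1$ and $N=\lceil\tau^2k\max\{1,(4n/k)^{1/p}\}\rceil$. The residual has support at most $k/2+\ell\le k$, and its height falls by a factor of at least $\ell$. So $\ell$ such stages suffice, each with
$$N=O\big(\ell^5K+\ell^5(nK^{p-1})^{1/p}/b^{4p-4}\big).$$

In total there are $O(\ell)$ stages, each making $O(p\ell^2b)$ reads. Use the same hash values for all columns, so that a read fetches a row of width $d$. A union bound over stages and the $d\le n$ columns completes the proof. ∎

## Appendix C. Tools for the lower bounds

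We use freely that $D>\max\{p,Z\}$ and that $Q/D=\ln n$ exceeds any absolute constant.

### The hard table

Let $L\ge1$ and $m$ satisfy $\rho\ge2L$ and $\max\{|M|,(tZ+1)^p\}\le m\le n$. Put $k=\lfloor\rho^2/(4L^2)\rfloor$, so that $\rho^2/(8L^2)\le k\le n/4$. Take the table whose first $k$ rows are $2L\epsilon e_1$ and whose other rows are zero. Its spectral norm is at most $\sigma$.

Let $\nu$ be the uniform measure on $\prod_sU_s$, or on any subproduct $U_T=\prod_{s\in T}U_s$. For a tuple $x$ of cells, let $f(x)$ be the first coordinate of $g(M[x_1],\dots,M[x_t])/\epsilon$. A PSS for this table satisfies
$$|f(h(i))|\ge L\quad(i\le k),\qquad |f(h(i))|\le1\quad(i>k).\tag{1}$$

### Layers

Let $\phi(u)\in\mathbb R^D$ list the monomials of degree at most $p$, including 1, in the contents of cell $u$. Then $f$ is multilinear in the vectors $\phi(x_s)$. It is also a sum of terms that each involve at most $p$ reads.

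In an array with $N$ cells, choose cells whose vectors $\phi(u)$ form a basis of maximum volume for the span of all these vectors. This is a barycentric spanner [19]. Call it layer 1, remove it, and repeat. Write $r(u)$ for the layer of $u$, and put $w(u)=N/r(u)\ge1$.

Each layer has at most $D$ cells. By Cramer's rule,
$$r\le r(u)\ \Longrightarrow\ \phi(u)\text{ is a combination of layer }r\text{ with coefficients in }[-1,1].\tag{2}$$
Summing over the layers gives
$$\sum_uw(u)\le ND(1+\ln N)\le2NQ.\tag{3}$$
We write $N_s=|U_s|\le2m$.

### Properties of the hash values

**Lemma 7.** *With probability $1-O(1/n)$, the following hold simultaneously for all $M$ and $g$.*

*(a) If $|f(h(i))|\le1$ for all $i>k$, then $\nu(|f|>1)\le\delta:=Q^2m/n$.*

*(b) Some $i\le k$ has $\sum_sw(h_s(i))\le Q^3(t+m/k)$.*

*(c) Let $|T|=p$ and $A_s\subseteq U_s$ for $s\in T$. For a multilinear form $F$, put $G=\{z\in\prod A_s:|F((\phi(z_s))_{s\in T})|\ge1\}$. If $n\nu(G)\ge Q^3(D^p+\sum|A_s|)$, then some $i>k$ has $h_T(i)\in G$ and*
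$$\sum_{s\notin T}w(h_s(i))\le Q^3\Big(t+\frac m{n\nu(G)}\Big).$$

*Proof.* (a) The value $f(x)$ is a polynomial of degree at most $p+1$ in the entries of $M$ and the coefficients of the first coordinate of $g$. There are at most $2m$ of these variables. So the sets $\{|f|>1\}$ induce at most $e^{4mQ}$ patterns on $2n$ points. By the double sampling bound [20], the probability that $n-k$ samples miss such a set of measure above $\delta$ is at most $2e^{4mQ}2^{-\delta(n-k)/2}\le1/n$.

(b) Consider selecting $k'$ tokens. For a cell $u$ in an array with $N$ cells and $t'$ reads, put $\beta_u=(1+k't'/N)^{-1}$. Let
$$\Psi=\sum_u\exp(\beta_u\cdot\text{number of selected reads hitting }u).$$
Initially $\Psi\le2n$. Adding a fresh token multiplies its expectation by at most $e^{2/k'}$.

If $\Psi\le n^3$ at the end, each cell is hit at most $3\ln n\,(1+k't'/N)$ times. By (3) and averaging, some selected token then has
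$$\sum_sw(h_s(i))\le12Q^2(t+m/k'),\tag{4}$$
whatever the memory contains. For the first $k$ tokens, $\Psi\le n^3$ holds with probability $1-O(n^{-2})$ by Markov's inequality.

(c) Fix $T$ and the set $G$. Put $k'=\lfloor n\nu(G)/8\rfloor$, and count only reads outside $T$ in $\Psi$. Scan the tokens $i>k$. Select a token if $h_T(i)\in G$ and adding it increases $\Psi$ by at most $2(e^{2/k'}-1)\Psi$.

By independence and Markov's inequality, each token is selected with conditional probability at least $\nu(G)/2$. We therefore reach $k'$ tokens, except with probability $e^{-n\nu(G)/32}$. Each selection multiplies $\Psi$ by at most $e^{4/k'}$, so (4) applies to the reads outside $T$ and gives the claim.

It remains to count the pairs $(T,G)$ with $\sum|A_s|=a$. There are at most $n(2pn)^a$ choices of $T$ and the $A_s$. Given these, $G$ is determined by the signs of at most $2(2n)^p$ polynomials of degree $p+1$ in $Da+D^p$ variables. The total is at most $\exp(6Q^2(a+D^p))$. Each pair fails with probability at most $\exp(-Q^3(a+D^p)/32)$, so a union bound applies. ∎

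If the layout is valid, some $h,M,g$ satisfy both (1) and Lemma 7. **Fix them from now on.** We will reach a contradiction for suitable $L$ and $m$.

### Derivatives

Fix $0<\zeta\le1/(2tD)$. Let $U'_s=\{u\in U_s:r(u)\ge\zeta N_s\}$, and let $\nu'$ be the uniform product measure on these sets. We discard less than a $D\zeta$ fraction of each $U_s$, so $\nu'\le2\nu$.

Let $\mathbb E_s$ average read $s$ over $U'_s$. For $u\in U_T$, whose cells need not lie in the $U'_s$, define
$$\partial_uf=\Big(\prod_{s\in T}(I-\mathbb E_s)f\Big)(u,\cdot),\qquad f_T(u)=\mathbb E_{\nu'}\partial_uf,\qquad Y(u)=\|\partial_uf\|_{L^2(\nu')}.$$
This gives the Efron–Stein decomposition $f=\sum_{|T|\le p}f_T$, which holds on all of $\prod U_s$. The sum $\partial_uf=\sum_{T'\supseteq T}f_{T'}(u,\cdot)$ is orthogonal in $L^2(\nu')$. In particular $|f_T(u)|\le Y(u)$, and $\partial_uf$ is constant when $|T|=p$.

Put $\gamma(u)=\min\{1/w(u),\zeta\}$ and $B=2(2D)^p$.

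**Lemma 8.** *Let $u\in U_T$, and let $y$ be any values of the other reads. For every choice of layers $r_s\le\lceil\gamma(u_s)N_s\rceil$, $s\in T$, some $z$ in these layers satisfies $|f(z,y)|\ge|\partial_uf(y)|/(2D)^{|T|}$.*

*Proof.* Both $u_s$ and all cells of $U'_s$ lie in layer $r_s$ or later. By (2), $\phi(u_s)-\mathbb E_s\phi$ is a combination of layer $r_s$ with coefficients in $[-2,2]$. Expand by multilinearity. ∎

The next lemma is a case of global hypercontractivity, due to Keevash, Lifshitz, Long and Minzer [21]. We include the replacement argument to fix the constant.

**Lemma 9.** *Let $q$ have Efron–Stein degree at most $p$ under $\nu'$. Suppose $\|\partial_uq\|_2\le\|q\|_2$ for every tuple $u$ of cells from the sets $U'_s$. Then $\|q\|_4^4\le72^p\|q\|_2^4$.*

*Proof.* Let $\xi$ have mean zero, and let $\Gamma$ be a centered Gaussian with the same variance. For every constant $c$,
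$$\mathbb E(c+\xi)^4\le c^4+8c^2\mathbb E\xi^2+3\mathbb E\xi^4\le\mathbb E(c+\sqrt2\Gamma)^4+3\mathbb E\xi^4.$$
Apply this to each read in turn, replacing its mean-zero orthonormal basis functions by independent Gaussians of variance 2. A Gaussian polynomial $P$ of degree $j$ satisfies $\mathbb EP^4\le9^j(\mathbb EP^2)^2$ [22]. Hence
$$\|q\|_4^4\le\sum_{|T|\le p}3^{|T|}36^{p-|T|}\,\mathbb E_{u\in U'_T}\|\partial_uq\|_2^4.$$
Now use the hypothesis and $\sum_T\mathbb E_u\|\partial_uq\|_2^2=\sum_T2^{|T|}\|q_T\|_2^2\le2^p\|q\|_2^2$. ∎

### Three consequences

The first consequence bounds derivatives at cells that are not too rare.

**Lemma 10.** *If $u\in U_T$, $|T|\le p$ and $\zeta^{p-|T|}\prod_{s\in T}\gamma(u_s)>4\cdot72^p\delta$, then $Y(u)\le B$.*

*Proof.* Among all $T,u$ satisfying the hypothesis, maximize $Y(u)$. Appending cells from the $U'_s$, up to a total of $p$, preserves the hypothesis. Higher derivatives vanish. So $q=\partial_uf$ satisfies Lemma 9.

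Suppose $Y(u)>B$. By the Paley–Zygmund inequality, $|q|>B/2$ on a set of $\nu'$-measure at least $72^{-p}/2$, and thus of $\nu$-measure at least $72^{-p}/4$. For each $y$ in this set, Lemma 8 gives at least $\prod\gamma(u_s)N_s$ tuples $z$ with $|f(z,y)|>1$. Therefore $\nu(|f|>1)\ge72^{-p}\prod\gamma(u_s)/4>\delta$, contradicting Lemma 7(a). ∎

The second says that few interactions can be large at one point.

**Lemma 11.** *Let $x\in\prod U_s$ and $0<\alpha_s\le\gamma(x_s)$, with $\sum_s\alpha_s\le1/D$. Put $\mathcal L=\{T:|T|=p,\ |f_T(x_T)|>B\}$. Then*
$$\sum_{T\in\mathcal L}\prod_{s\in T}\alpha_s\le e(2D)^p\delta.$$

*Proof.* Call the sum $\Sigma$, and draw $z\sim\nu$. If $z_s$ is in the first $\lceil\alpha_sN_s\rceil$ layers, mark read $s$ independently with probability $\alpha_sN_s/\lceil\alpha_sN_s\rceil$. Let $X$ count the fully marked members of $\mathcal L$.

Lemma 8 gives $\mathbb E[X\mathbf 1_{|f|>1}]\ge\Sigma$. Reads are marked independently with probabilities at most $D\alpha_s$, and $X\le2^{\#\text{marked}}$. Conditioning on each $T$ being marked,
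$$\mathbb EX^2\le D^p\Sigma\cdot2^p\prod_s(1+D\alpha_s)\le e(2D)^p\Sigma.$$
Finally, $\Sigma^2\le\delta\,\mathbb EX^2$ by Cauchy–Schwarz. ∎

The third finds a zero row on which a given interaction has to be cancelled.

**Lemma 12.** *Let $|T|=p$ and $u\in U_T$, with $f_T(u)\ne0$. Let $0<\alpha_s\le1/w(u_s)$ and $\pi=\prod_{s\in T}\alpha_s$. Suppose $n\pi\ge Q^{7p}(1+m\max_s\alpha_s)$. Then some token $i>k$ has cells $z$ on $T$ and $y$ outside $T$ such that*
$$|f_T(z)|\ge\frac{|f_T(u)|}{D^p},\qquad w(z_s)\le\frac2{\alpha_s},\qquad\sum_{s\notin T}w(y_s)\le Q^3\Big(t+\frac{2^pm}{n\pi}\Big).$$

*Proof.* Let $A_s$ be the union of the layers $r$ with $\alpha_sN_s/2\le r\le\lceil\alpha_sN_s\rceil$. There are at least $\alpha_sN_s/2$ such layers, and $|A_s|\le D(2m\alpha_s+1)$.

Let $G$ consist of the $z\in\prod A_s$ with $|f_T(z)|\ge|f_T(u)|/D^p$. By (2) and multilinearity of $f_T$, each tuple of these layers meets $G$. So $\nu(G)\ge2^{-p}\pi$, and Lemma 7(c) applies. ∎

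## Appendix D. Proof of Theorem 3

Put
$$L=(Q^6t)^p,\qquad m=\frac{\rho^2R^{1/(p+1)}}{(Q^{12}t)^{2p-2}},\qquad\zeta=\frac1{4Q^3t^2},$$
and suppose that $|M|\le m$. The hypothesis $Q^{12}t\le t_*$ gives $\rho\ge2L$ and $\rho^2\le m\le n$. Also $(tZ+1)^p\le L\le m$. So Appendix C applies.

Let $W=2Q^3m/k$. Then $Q^{24}t^4\le L^2\le W\le Q^4mL^2/\rho^2$. It follows that
$$\frac n{mW^p}\ge\frac{n\rho^{2p}}{m^{p+1}Q^{4p}L^{2p}}=\frac{Q^{12p^2-4p-24}}{t^2}\ge\frac{Q^{8p}}{t^2}.\tag{5}$$

By (1) and Lemma 7(b), some tuple $x$ has $|f(x)|\ge L$ and $\sum_sw(x_s)\le W$. Define
$$\alpha_s=\min\{1/w(x_s),\,t/W\},\qquad\theta_T=\prod_{s\in T}(W\alpha_s).$$
Then $1/W\le\alpha_s\le\gamma(x_s)$ and $\sum\alpha_s\le t^2/W\le1/D$. Also $\sum1/\alpha_s\le2W$, so
$$\theta_T\ge1,\qquad\sum_{|T|=p}1/\theta_T\le2^p.\tag{6}$$

**Step 1: lower-order derivatives are small.** Suppose $|S|<p$ and $u\in U_S$ has $w(u_s)\le2W$ for all $s$. We have $1/(2W)\le\zeta$ and $\zeta W\ge t^2$. So by (5),
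$$\zeta^{p-|S|}\prod_s\gamma(u_s)\ge\zeta(2W)^{1-p}\ge2^{1-p}Q^{8p}m/n>4\cdot72^p\delta.$$
Lemma 10 gives $Y(u)\le B$. In particular, $|f_S(x_S)|\le B$ whenever $|S|<p$.

**Step 2: few top-order terms are large.** Let $\mathcal L$ be as in Lemma 11. That lemma and (5) give
$$\sum_{T\in\mathcal L}\theta_T\le e(2D)^pQ^2mW^p/n\le t^2.$$
By (6) and Cauchy–Schwarz,
$$|\mathcal L|\le2^{p/2}t.\tag{7}$$

**Step 3: a large term must be small enough to cancel.** Fix $T\in\mathcal L$. By (5), $\pi=\prod_{s\in T}\alpha_s$ satisfies $n\pi\ge\theta_TQ^{8p}m/t^2$. Also $1+mt/W\le2m/t^2$. So Lemma 12 provides cells $(z,y)$ with $|f(z,y)|\le1$, $|f_T(z)|\ge|f_T(x_T)|/D^p$, $w(z_s)\le2W$, and
$$\sum_{s\notin T}w(y_s)\le Q^3(t+t^2/\theta_T)\le\frac1{2\zeta}.\tag{8}$$

In particular, $r(y_s)\ge2\zeta N_s$. At least half of the first $r(y_s)$ layers therefore lie in $U'_s$. If $\psi$ is linear in $\phi$, then by (2) each of those layers has a cell with $|\psi|\ge|\psi(y_s)|/D$. Thus
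$$\psi(y_s)^2\le2D^2w(y_s)\,\mathbb E_s\psi^2.$$
For $S\subsetneq T$ and $S'$ disjoint from $T$, apply this to each read in $S'$:
$$f_{S\cup S'}(z_S,y_{S'})^2\le\|f_{S\cup S'}(z_S,\cdot)\|_2^2\prod_{s\in S'}2D^2w(y_s).$$
Only sets with $|S'|\le p$ contribute. By Cauchy–Schwarz and orthogonality,
$$\Big|\sum_{S'}f_{S\cup S'}(z_S,y_{S'})\Big|\le Y(z_S)\Big(1+2D^2\sum_{s\notin T}w(y_s)\Big)^{p/2}\le B\big(Q^5(t+t^2/\theta_T)\big)^{p/2},$$
where the last step uses Step 1 and (8).

These sums, over the $2^p-1$ proper subsets $S$ of $T$, add up to $f(z,y)-f_T(z)$. Consequently,
$$|f_T(x_T)|\le(2D)^pB\big(Q^5(t+t^2/\theta_T)\big)^{p/2}\le Q^{5p}\big(t^{p/2}+t^p/\theta_T\big).\tag{9}$$

**Step 4: the large row cannot be reached.** At most $(t+1)^p$ terms of $f(x)$ lie outside $\mathcal L$, and each has size at most $B$. By (6), (7) and (9),
$$|f(x)|\le(t+1)^pB+Q^{5p}\big(2^{p/2}t^{1+p/2}+2^pt^p\big)<Q^{6p}t^p=L.$$
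Here we used $1+p/2\le p$. This contradicts $|f(x)|\ge L$. ∎

## Appendix E. Proof of Theorem 4

Fix $0<\beta<c/(2p)$ and put $J=\lceil1/\beta\rceil$. Define $B_0=B$ and $B_j=2D^p(t+1)^pB_{j-1}$. Take
$$L=2(t+1)^pB_J=\rho^{o(1)},\qquad m=\rho^2R^{1/p}n^{-3\beta},\qquad\zeta=\frac1{2tD}.$$
We rule out $|M|\le m$ for large $n$. Since $\beta$ is arbitrarily small, this proves the theorem.

We have $\rho^2\le m\le n$, so Appendix C applies. Put $W=Q^3(t+m/k)\le n^{o(1)}m/\rho^2$. Then
$$\frac n{mW^{p-1}}\ge n^{3\beta-o(1)}.\tag{10}$$
For $u\in U_T$, write $\pi(u)=\prod_{s\in T}1/w(u_s)$.

**Claim.** *Let $0\le j\le J$ and $|T|\le p$. If all $w(u_s)\le2^{J-j}W$ and $\pi(u)\ge n^{\beta(1-j)}m/n$, then $|f_T(u)|\le B_j$.*

The case $j=0$ follows from Lemma 10, because $\gamma(u_s)\ge\zeta/w(u_s)$. By (10), this case covers every tuple with $|T|<p$ and all $w(u_s)\le2^JW$.

For the inductive step, we may assume $|T|=p$, $f_T(u)\ne0$ and $\pi(u)<n^\beta m/n$. For each $s\in T$, (10) gives
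$$n\pi(u)/m\ge n^{3\beta-o(1)}/w(u_s),\qquad\text{and hence}\qquad w(u_s)\ge n^{2\beta-o(1)}.$$
Also $m/w(u_s)\ge n^{-o(1)}$. So Lemma 12 applies with $\alpha_s=1/w(u_s)$. The resulting token $(z,y)$ has $w(z_s)\le2w(u_s)$, and each of its other cells satisfies
$$w(y_{s'})\le n^{-2\beta+o(1)}\min_{s\in T}w(u_s).$$

Every set $T'\ne T$ of $p$ reads includes one of these other cells. The corresponding subtuple of $(z,y)$ therefore has $\pi$-value at least $n^\beta\pi(u)$. By induction and the case $|T'|<p$, every term of $f(z,y)$ other than $f_T(z)$ has size at most $B_{j-1}$. Since $|f(z,y)|\le1$,
$$|f_T(u)|\le D^p\big(1+(t+1)^pB_{j-1}\big)\le B_j.$$
This proves the claim.

By (1) and Lemma 7(b), some $x$ has $|f(x)|\ge L$ and all $w(x_s)\le W$. By (10) and $W\le n^{1+o(1)}$, each $T$ with $|T|\le p$ has $\pi(x_T)\ge W^{-p}\ge n^{\beta-1}m/n$. The claim with $j=J$ gives $|f(x)|\le(t+1)^pB_J<L$, a contradiction. ∎

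## Appendix F. Proof of Corollary 5

(a) In Theorem 2, let $b$ be the least power of two that is at least $\min\{K^{1/(2p)},(n/K)^{1/(2p^2-2)}\}$. The last two terms are then absent or at most 1. Conversely, if $|M|\le\Lambda\rho^2$ with $\Lambda\ge1$, Theorem 3 forces
$$t>t_*/\big(Q^{12}\Lambda^{1/(2p-2)}\big).\tag{11}$$

(b) The lower bound is Theorem 3. For the upper bound, choose $b$ within a polylogarithmic factor of $t$. The lower limit on $t$ gives either $\sqrt K\le b^{2p}$ or $n/K\le b^{4(p^2-1)}\le b^{2p(p^2-1)}$. So the third term in Theorem 2 is absent or at most the second. The upper limit on $t$ makes the second term at least 1.

(c) Let $p\le c'\sqrt{\log n/\log\log n}$, regarding a linear map as having degree at most 2. Then $Q\le\ln^2n$ and $t_*\ge(\log n)^{\Omega_\kappa(1/c'^2)}$. For small $c'$, this contradicts (11).

Conversely, take $p=\lceil C'\sqrt{\log n/\log\log n}\rceil$ and $b=\Theta(\log n)$, with $C'$ large enough that $n\le b^{2p^2-2}$. Theorem 2 with scalar reads then uses $o(\log^{10}n)$ reads and $o(\rho^2\log^{10}n)$ memory. ∎
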